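# When Redrawing the Sketch Erases Momentum: A Sharp Noise Threshold for MLorc

Claude

*Autonomous unpublished manuscript*

## Abstract

MLorc saves memory by recompressing momentum at every step with a randomized SVD, which draws a new Gaussian sketch with $\ell$ columns each time. Its premise is that nearly low-rank momentum loses little in compression. We show where this premise fails. If every stochastic gradient has spectral norm at most $\kappa$ and squared Frobenius norm at least $K\kappa^2$, where $K\ge10^4\ell$, then the stored momentum holds at most two gradients' worth of information, measured in spectral norm, for $e^{\Omega(K)}$ steps. This is true for every momentum parameter $\beta$. For a constant low-rank signal plus noise with small spectral norm and nearly constant Frobenius norm $\tau$, we locate the exact boundary. With $\beta$ close to one and $\ell$ large, the stored momentum hard-thresholds the signal's singular values at $(\sqrt2-1)\tau/\sqrt\ell$, for exponentially many steps. Finally, when the true gradients lie in a fixed low-dimensional row space and there is no oversampling, keeping the same sketch at every step restores the variance reduction of uncompressed momentum. On one convex problem, this change reduces the iteration count of MLorc-Lion from exponential to linear in the noise variance.

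## 1 INTRODUCTION

Momentum averages many noisy gradients, but it takes as much memory as the weights. MLorc (Shen et al., 2025) stores only a rank-$r$ approximation of it. Each step adds the new gradient to the stored matrix and compresses the sum by a randomized SVD (RSVD). Shen et al. motivate this design by the low rank of momentum and by the instability of the singular vectors of single gradients, on which GaLore (Zhao et al., 2024) relies.

Their convergence theorem for MLorc-Lion uses large batches, so it does not need the stored momentum to average out any noise. One might expect a stronger theorem when the momentum really is close to low rank. The most favorable case is a constant rank-one gradient observed through isotropic noise. There the uncompressed momentum comes arbitrarily close to rank one as $\beta\to1$.

We show that MLorc can fail even in this case. A new sketch has to find the stored subspace again, and it competes with the entire Frobenius mass of the newest gradient. The stored signal must accumulate over many steps before it can win this competition, but it is erased while it accumulates.

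Our contributions are the following, where $\ell=r+p$ is the rank plus the oversampling.

- **Collapse.** For any adaptively chosen gradients whose stable rank, relative to a common spectral bound, is a large multiple of $\ell$, the stored momentum stays negligible for exponentially many steps (Theorem 3.1). A version with power iterations is included.
- **A sharp threshold.** For a low-rank signal plus spectrally small noise, failure occurs for every $\beta$ below an explicit threshold (Theorem 3.3). The threshold is exact for large $\ell$ and $\beta$ near one (Theorem 3.4). For a constant rank-one gradient, batch size $b$ and per-sample variance $\sigma^2$, it reads
$$b\,(r+p)=(3-2\sqrt2)\,\frac{\sigma^2}{\|\nabla f\|_F^2}.$$
- **The cause is the redrawing.** Suppose the true gradients have a fixed row space of dimension $k$, $r\ge2k+1$, $p=0$, and the noise has a fixed covariance bound. Then a frozen sketch attains the variance bound of uncompressed momentum within a factor of 7 (Theorem 3.6). Theorem 4.1 turns this into an exponential separation for optimization.

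## 2 RELATED WORK

**Low-rank optimizer states.** Shen et al. (2025) control the error of each compression through the norm of the newest gradient. Moayedikia (2026) bounds the error buffer for exact truncation with error feedback in a similar way. Such bounds do not determine whether a signal accumulates. He et al. (2025) show that GaLore can fail when anisotropic noise captures its SVD, and that it converges under isotropic noise. Our obstruction has a different source: it occurs under isotropic noise, even when one exact SVD of one gradient would recover the signal.

**Randomized SVD under noise.** The algorithm and its basic bounds are in Halko et al. (2011). The closest work to our threshold is Romanov (2023), who finds a detection threshold for a single RSVD of a spiked matrix. Dereziński et al. (2020) show that an expected sketch projection acts like a ridge filter. The filter in our one-step lemma is of that form, and we claim no novelty for it. What is new here is the behavior of the feedback loop: a trap that is uniform in $\beta$, its exact boundary, and its exponential lifetime.

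**Reusing sketches.** Fixed linear sketches are standard in streaming approximation (Tropp et al., 2017), and PowerSGD warm-starts its subspace (Vogels et al., 2019). Flora resamples its projections in order to obtain high-rank updates (Hao et al., 2024). Theorem 3.6 adapts the fixed-sketch idea to MLorc's nonlinear recursion.

**Sign methods.** The convergence of Lion (Chen et al., 2023) without large batches is due to Dong et al. (2024). Skewed noise is known to defeat signSGD (Karimireddy et al., 2019). Section 4 uses both ideas.

## 3 PRELIMINARIES AND MAIN RESULTS

We first fix the recursion, then state the lower bounds, and then analyze the frozen sketch. All proofs are in Appendix B.

### 3.1 Preliminaries

**Notation.** We write $\|A\|$, $\|A\|_F$ and $\|A\|_{1,1}$ for the spectral, Frobenius and entrywise $\ell_1$ norms. The singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $[A]_r$ is a rank-$r$ truncated SVD.

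**MLorc.** Given stochastic gradients $g_t\in\mathbb R^{m\times n}$ and $\beta\in[0,1)$, MLorc starts from $\tilde m_0=0$ and computes
$$m_t=\beta\tilde m_{t-1}+(1-\beta)g_t,\qquad \tilde m_t=[\Pi_tm_t]_r. \tag{1}$$
Here $\Pi_t$ is the orthogonal projector onto the range of $m_t\Omega_t$. The sketch $\Omega_t\in\mathbb R^{n\times\ell}$ is standard Gaussian and independent of $g_1,\dots,g_t,\Omega_1,\dots,\Omega_{t-1}$. An RSVD that omits the final truncation is the case $r=\ell$, $p=0$. The experiments of Shen et al. use $p=0$.

The first moment of MLorc-AdamW follows (1) with $\beta=\beta_1$. MLorc-Lion follows (1) with $\beta=\beta_2$ and updates
$$c_t=\beta_1\tilde m_{t-1}+(1-\beta_1)g_t,\qquad W_{t+1}=W_t-\alpha\,\mathrm{sign}(c_t).$$

In Section 3.2, the hypotheses on $g_t$ need not hold surely. Each failure probability bounds the event that the hypotheses hold through time $T$ and the conclusion fails.

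### 3.2 Limits of a Redrawn Sketch

#### 3.2.1 Collapse for Arbitrary Gradients

The first result needs no statistical model. It also allows $q\ge0$ power iterations, in which case $\Pi_t$ projects onto the range of $(m_tm_t^\top)^qm_t\Omega_t$. MLorc is the case $q=0$, which we use everywhere else.

**Theorem 3.1.** *Let $\kappa>0$ and $K\ge10^4\ell$. Suppose that for all $t\le T$,*
$$\|g_t\|\le\kappa,\qquad \sum_j\big(\sigma_j(g_t)/\kappa\big)^{4q+2}\ge81^qK .$$
*Then for every $\beta\in[0,1)$, with probability at least $1-4Te^{-K/5000}$, all $t\le T$ satisfy*
$$\|\tilde m_t\|\le2(1-\beta)\kappa,\qquad \|m_t-(1-\beta)g_t\|_F\le2\sqrt{r/K}\,\|(1-\beta)g_t\|_F .$$

Uncompressed momentum can hold $1/(1-\beta)$ gradients. Here the stored matrix holds at most two, and $m_t$ is essentially the newest gradient.

A few power iterations do not change this for flat spectra. Let $N=\min\{m,n\}$ and suppose $\|g_t\|_F^2\ge cN\kappa^2$. By Jensen's inequality, the sum in the hypothesis is at least $Nc^{2q+1}$. For large $N$, the theorem therefore applies with $K=\sqrt N$ whenever $\ell\le10^{-4}\sqrt N$ and $q\le c'\log N$, where $c'>0$ depends only on $c$.

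#### 3.2.2 The Sharp Threshold

We now specialize to a model in which the constant can be determined.

**Assumption 3.2.** There are fixed matrices $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$ with orthonormal columns, where $k\le r$, and numbers $\gamma,B,\delta>0$ such that
$$g_t=G_t+\gamma\xi_t,\qquad G_t=\gamma\,UD_tV^\top,$$
$$\|D_t\|\le1,\qquad \|\xi_t\|\le\delta^2,\qquad \big|\|\xi_t\|_F/\sqrt B-1\big|\le\delta^2 .$$
The matrices $D_t$ and $\xi_t$ may depend on the past.

For example, noise with independent $N(0,B/(mn))$ entries satisfies the assumption with high probability when $B\ge1$ and $\min\{m,n\}\ge9B/\delta^4$. For a constant rank-one gradient of norm $\gamma$, we have $B\approx\sigma^2/(b\|\nabla f\|_F^2)$. This is the gradient noise scale of McCandlish et al. (2018), divided by the batch size. Recovering the signal is easy in this model, since $\|[g_t]_k-G_t\|\le2\delta^2\gamma$.

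The threshold comes from the function
$$\psi(\rho)=\frac{\rho(1-\rho)}{1+\rho},\qquad \max_{0\le\rho\le1}\psi(\rho)=\psi(\sqrt2-1)=3-2\sqrt2 .$$

**Theorem 3.3.** *Fix $k$, $\bar\rho\in(0,\sqrt2-1]$ and $\bar\theta>0$ with $\bar\theta^2<\psi(\bar\rho)$. There is $\delta_0>0$, depending only on these three numbers, with the following property. Suppose Assumption 3.2 holds with $\delta\le\delta_0$, and $\ell\le\bar\theta^2B$. Then for every $\beta\in[0,1)$, with probability at least $1-10Te^{-\delta^2B/2}$, all $t\le T$ satisfy*
$$\|\tilde m_t\|\le\left(\frac{\sqrt{\bar\rho(1+\bar\rho)}}{1-\bar\rho}+\delta\right)(1-\beta)\gamma,\qquad \inf_{\lambda\in\mathbb R}\|\lambda\tilde m_t-G_t\|_F^2\ge(1-\bar\rho)\|G_t\|_F^2 .$$

Take $\bar\rho=\sqrt2-1$. Whenever $\ell/B$ is bounded below $3-2\sqrt2$ by a fixed margin and $\delta$ is small, the stored momentum has norm at most $\frac43(1-\beta)\gamma$. No rescaling of it recovers more than $42\%$ of the signal's energy. As $\ell/B\to0$, we may take $\bar\rho\to0$, and the recoverable fraction vanishes.

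In contrast, suppose the signal is a constant $G$ and the noise is conditionally centered. Then the uncompressed momentum is within $O(\sqrt{(1-\beta)B}\,\gamma)$ of $(1-\beta^t)G$ in root-mean-square Frobenius norm. So even momentum that is arbitrarily close to rank $k$ can be lost.

The next theorem shows that $3-2\sqrt2$ is exact, and that the threshold acts on each singular value separately.

**Theorem 3.4.** *Fix $\theta,\varepsilon>0$ and $D=\mathrm{diag}(d_1,\dots,d_k)$, with $0<d_i\le1$ and $\theta d_i\ne\sqrt2-1$ for all $i$. Define*
$$D^\sharp=\mathrm{diag}\big(d_i\,\mathbf 1\{\theta d_i>\sqrt2-1\}\big).$$
*There is $\beta_0<1$ such that for each $\beta\in[\beta_0,1)$ there are $t_0$ and $\delta_0>0$, depending only on $\theta,\varepsilon,D,\beta$, with the following property. Suppose Assumption 3.2 holds with $D_t=D$, $\delta\le\delta_0$ and $\ell=\theta^2B$. Then with probability at least $1-10Te^{-\delta^2B/2}$,*
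$$\|\tilde m_t-\gamma\,UD^\sharp V^\top\|\le\varepsilon\gamma\qquad\text{for all }t_0\le t\le T .$$

Write $\tau=\gamma\sqrt B$ for the size of the noise. A singular value $\gamma d_i$ is then retained exactly when it exceeds $(\sqrt2-1)\tau/\sqrt\ell$. The probability bound in Theorem 3.4 is useful only for large $B$, and hence for large $\ell$. Theorem 3.3 also applies to a fixed small $\ell$, such as $\ell=4$, when $B$ is large.

### 3.3 Freezing the Sketch

We now draw one Gaussian $\Omega$ and use $\Omega_t=\Omega$ at every step. The cost per step is unchanged.

**Assumption 3.5.** We have $g_t=G_t+\xi_t$, where $G_t=G_tVV^\top$ for a deterministic $V\in\mathbb R^{n\times k}$ with orthonormal columns. Let $\mathcal F_t$ denote the history before the $t$-th noise sample, including $\Omega$ and $G_t$. Then
$$\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad \mathbb E[\xi_t^\top\xi_t\mid\mathcal F_t]\preceq\Sigma$$
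for a deterministic matrix $\Sigma$ of trace $\tau^2$.

**Theorem 3.6.** *Under Assumption 3.5, run (1) with a frozen sketch, $p=0$ and $r\ge2k+1$. Let $\bar G_t=(1-\beta)\sum_{s\le t}\beta^{t-s}G_s$. Then for all $t$,*
$$\max\left\{\mathbb E\|\tilde m_t-\bar G_t\|_F^2,\ \mathbb E\|m_t-\bar G_t\|_F^2\right\}\le7\,\frac{1-\beta}{1+\beta}\,\tau^2 .$$

The corresponding bound for uncompressed momentum is the same expression without the factor 7. In particular, no relation between $\ell$ and the noise level is needed.

**Corollary 3.7.** *In the setting of Theorem 3.6, let $G_t=\nabla f(W_t)$, where $\nabla f$ is $L$-Lipschitz in the Frobenius norm and $f(W_1)-\inf f\le\Delta$. Run MLorc-Lion with the frozen sketch and*
$$\beta_1=\beta_2=1-h,\qquad h=\min\left\{1,\sqrt{\frac{L\Delta}{\tau^2T}}\right\},\qquad \alpha=\sqrt{\frac{h\Delta}{LmnT}} .$$
*Then, for an absolute constant $C$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_t)\|_{1,1}\le C\sqrt{mn}\left[\Big(\frac{L\Delta\tau^2}{T}\Big)^{1/4}+\Big(\frac{L\Delta}{T}\Big)^{1/2}\right].$$
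*The same bound holds for uncompressed Lion.*

## 4 AN EXPONENTIAL SEPARATION ON A CONVEX PROBLEM

We now show that the loss of momentum affects optimization, even when all true gradients have rank at most one and the noise entries are i.i.d.

**Setup.** Let $B\ge10^6\ell$ and $m=n\ge100B$. Let $E$ be the matrix with all entries equal to $1/n$. Define
$$f(W)=\phi(\langle E,W\rangle),\qquad \phi(s)=\begin{cases}s^2/2,&|s|\le1,\\ |s|-1/2,&|s|>1,\end{cases}\qquad W_1=E .$$
Then $f$ is convex, $L=1$, $\Delta=1/2$ and $\|\nabla f(W_1)\|_{1,1}=n$. Each step observes
$$g_t=\nabla f(W_t)+\frac{\sqrt B}{n}\zeta_t .$$
The entries of the matrices $\zeta_t$ are independent. Each equals $-1/2$ with probability $4/5$ and $2$ with probability $1/5$. The noise is therefore centered, with total variance $B$.

**Theorem 4.1.** *On this problem the following hold.*

*(a) Run MLorc-Lion with redrawn sketches, any $\alpha>0$, and any $\beta_1,\beta_2\in[0,1)$ with $\beta_1(1-\beta_2)\le1-\beta_1$. With probability at least $1-6Te^{-B/320000}$, all $t\le T$ satisfy*
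$$f(W_t)\ge f(W_1)+0.4\,\alpha n(t-1),\qquad \|\nabla f(W_t)\|_{1,1}=n .$$

*(b) Let $\varepsilon\in(0,1)$. With a frozen sketch, $p=0$, $r\ge3$ and the parameters of Corollary 3.7, MLorc-Lion achieves $\frac1T\sum_t\mathbb E\|\nabla f(W_t)\|_{1,1}\le\varepsilon n$ with $T=O(B/\varepsilon^4)$. So does uncompressed Lion.*

The condition in (a) holds whenever $\beta_1\le\beta_2$ or $\beta_1\le1/2$. It covers Lion's default $(0.9,0.99)$, the parameters used in (b), and all parameters in the theorem of Shen et al. There is no conflict with that theorem, whose noise term is of order $n\sqrt B$ here. Table 1 summarizes the comparison.

| Method | Optimizer state | Steps to halve the expected average gradient norm |
|---|---|---|
| Lion | $n^2$ | $O(B)$ |
| MLorc-Lion, redrawn sketch | $O(nr)$ | $e^{\Omega(B)}$ |
| MLorc-Lion, frozen sketch | $O(nr)$ | $O(B)$ |

*Table 1: Complexity on the problem above, under the conditions of Theorem 4.1.*

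## 5 CONCLUSIONS AND FUTURE WORK

Low rank of the momentum is not enough for MLorc to preserve it. With redrawn sketches, the signal must already be strong enough in a single mini-batch gradient. In the spiked model, the required strength is asymptotically $(\sqrt2-1)\tau/\sqrt\ell$. The barrier does not come from the memory budget, since a frozen sketch removes it for gradients with a fixed low-dimensional row space.

We report no experiments, and we do not claim that practical fine-tuning lies below the threshold. Shen et al. observe concentrated spectra for the gradients themselves, which is consistent with their good empirical results.

Three questions remain open: (1) the threshold when the signal is comparable to the spectral norm of the noise; (2) the effect of the nonlinear correction that MLorc-AdamW applies to its second moment; and (3) guarantees for frozen sketches when the row space of the gradient drifts.

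# Appendix

Appendix A collects the facts about RSVD and Gaussian matrices that we use. Appendix B proves two lemmas and then the theorems.

## A Details on RSVD

Put $S_t=\tilde m_t/(1-\beta)$. By homogeneity, (1) becomes
$$A_t=\beta S_{t-1}+g_t,\qquad S_t=[\Pi_tA_t]_r .$$
Truncation is a further orthogonal projection from the left. Hence $S_t=\Pi_tS_t$, and for every matrix $H$,
$$\|S_tH\|\le\|\Pi_tA_tH\|\le\|A_tH\| \tag{2}$$
in both the spectral and the Frobenius norm. We use the following standard facts.

**(F1) Weyl's inequality.** If $A-A'$ has rank at most $\ell$, then $\sigma_{j+\ell}(A)\le\sigma_j(A')$ for all $j$.

**(F2) Sudakov–Fernique and Gordon** (Gordon, 1985; Vershynin, 2018, Chapter 7). Let $Z_{z,y}$ and $Z'_{z,y}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that
$$\mathbb E(Z_{z,y}-Z_{z',y'})^2\le\mathbb E(Z'_{z,y}-Z'_{z',y'})^2$$
for all indices, with equality when $z=z'$. Then $\mathbb E\max_z\max_yZ\le\mathbb E\max_z\max_yZ'$ and $\mathbb E\min_z\max_yZ\ge\mathbb E\min_z\max_yZ'$.

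**(F3) Gaussian concentration.** A $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$. It exceeds its mean by $cx$ with probability at most $e^{-x^2/2}$.

**(F4) Gaussian moments** (Halko et al., 2011, Section 10 and Appendix A). For standard Gaussian $\Omega$ and fixed $H,H'$, we have $\mathbb E\|H\Omega H'\|_F^2=\|H\|_F^2\|H'\|_F^2$. If $\Omega$ is $k\times\ell$ with $\ell\ge k+2$, then $\mathbb E\|\Omega^\dagger\|_F^2=k/(\ell-k-1)$.

## B Proofs

### B.1 Lemmas

The first lemma is a standard consequence of (F2) and (F3).

**Lemma B.1.** *Let $H$ be fixed, let $\Omega$ be standard Gaussian with $\ell$ columns, and let $x\ge0$. With probability at least $1-2e^{-x^2/2}$, all unit vectors $z\in\mathbb R^\ell$ satisfy*
$$\big|\|H\Omega z\|-\|H\|_F\big|\le\|H\|(\sqrt\ell+1+x).$$

*Proof.* Let $z$ range over the unit sphere, and let $y$ range over the image of the unit ball under $H^\top$. With independent standard Gaussian vectors $\omega,\omega'$, put
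$$Z_{z,y}=y^\top\Omega z,\qquad Z'_{z,y}=\langle\omega,y\rangle+\|H\|\langle\omega',z\rangle .$$
The increments of $Z$ have variance $\|y-y'\|^2+\langle y,y'\rangle\|z-z'\|^2$. Those of $Z'$ have variance $\|y-y'\|^2+\|H\|^2\|z-z'\|^2$. By (F2), the expectations of $\max_z\|H\Omega z\|$ and $\min_z\|H\Omega z\|$ both lie within $\|H\|\sqrt\ell$ of $\mathbb E\|H\omega\|$.

The variance bound in (F3) gives $\|H\|_F-\|H\|\le\mathbb E\|H\omega\|\le\|H\|_F$. The maximum and the minimum are both $\|H\|$-Lipschitz in $\Omega$, so the tail bound in (F3) finishes the proof. ∎

For the next lemma, work under Assumption 3.2 and rescale so that $\gamma=1$. Define
$$\theta=\sqrt{\ell/B},\qquad P=I-VV^\top,\qquad X_t=U^\top S_tV,\qquad Y_t=V^\top S_t^\top S_tV .$$
Given $(X,Y)$ and $D$, set
$$\hat X=\beta X+D,\qquad \hat Y=\beta^2Y+\beta(X^\top D+D^\top X)+D^\top D,$$
$$\varrho=I-(I+\theta^2\hat Y)^{-1},\qquad \Phi(X,Y)=(\hat X\varrho,\ \hat Y\varrho). \tag{3}$$
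At step $t$ we evaluate these at $(X_{t-1},Y_{t-1})$ and $D_t$. In that case $\hat Y$ is the Gram matrix of $\beta S_{t-1}V+UD_t$, so $\hat Y\succeq0$.

**Lemma B.2.** *Fix $k$ and $R\ge1$. There are $C,\delta_0>0$, depending only on $k$ and $R$, such that the following holds. Suppose $\delta\le\delta_0$, $\theta\le R$, $\|S_{t-1}V\|\le R$ and $\|S_{t-1}P\|\le\delta$. Then with probability at least $1-10e^{-\delta^2B/2}$ over $\Omega_t$:*

1. $\|S_tP\|\le\delta$;
2. $\|X_t-\hat X\varrho\|+\|Y_t-\hat Y\varrho\|\le C\delta$;
3. $\|\Pi_tU\|^2\le\|\varrho\|+C\delta$.

*Proof.* We may assume $\delta^2B\ge1$, since otherwise the claim is vacuous. All $O(\cdot)$ terms are in spectral norm, with constants depending only on $k$ and $R$. We drop the index $t$ from $A,\Pi,\Omega,\xi$.

*Splitting the input.* Write $A=aV^\top+N$, where
$$a=\beta S_{t-1}V+UD_t+\xi V,\qquad N=\beta S_{t-1}P+\xi P .$$
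Then $\|a\|=O(1)$, $U^\top a=\hat X+O(\delta)$ and $a^\top a=\hat Y+O(\delta)$. Also $\|N\|\le\delta+\delta^2$, and $\sigma_{\ell+1}(N)\le\delta^2$ by (F1).

Since $\|N-\xi\|_F\le\sqrt\ell\,\delta+\sqrt k\,\delta^2=O(\delta\sqrt B)$, we obtain
$$\|N\|_F=(1+O(\delta))\sqrt B,\qquad \|N^\top N\|_F\le\sqrt\ell\,\|N\|^2+\delta^2\|N\|_F=O(\delta^2\sqrt B).$$

*Concentration.* Put $w=\Omega^\top V/\sqrt B$ and $Z=N\Omega/\sqrt B$. We apply Lemma B.1 five times with $x=\delta\sqrt B$, noting that $(\sqrt\ell+1+x)/\sqrt B=O(1)$. Four applications take $H=N$, $a^\top N$, $U^\top N$ and $N^\top N$. The fifth takes $H=I_\ell$ and the $\ell\times k$ Gaussian matrix $\Omega^\top V$. With the stated probability,
$$Z^\top Z=I+O(\delta),\quad Z^\top a=O(\delta),\quad Z^\top U=O(\delta),\quad Z^\top N=O(\delta^2),\quad w^\top w=\theta^2I+O(\delta).$$

*The projector.* Let $J=A\Omega/\sqrt B=aw^\top+Z$. The estimates above give
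$$J^\top J=I+w\hat Yw^\top+O(\delta),\qquad J^\top a=w\hat Y+O(\delta),\qquad J^\top U=w\hat X^\top+O(\delta).$$
Since $\hat Y\succeq0$, the matrix $J^\top J$ has a bounded inverse for small $\delta$. Put $\Gamma=\theta^2(I+\theta^2\hat Y)^{-1}$, so that $\Gamma\hat Y=\varrho$. The identity
$$w^\top(I+w\hat Yw^\top)^{-1}w=(I+w^\top w\hat Y)^{-1}w^\top w$$
gives $w^\top(J^\top J)^{-1}w=\Gamma+O(\delta)$. Because $\Pi=J(J^\top J)^{-1}J^\top$, it follows that
$$U^\top\Pi a=\hat X\varrho+O(\delta),\qquad a^\top\Pi a=\hat Y\varrho+O(\delta). \tag{4}$$

*Items 1 and 3.* An orthonormal basis for the range of $\Pi$ is
$$Q=F+Z(J^\top J)^{-1/2},\qquad F=aw^\top(J^\top J)^{-1/2}.$$
We have
$$\|F\|^2=\|a\Gamma a^\top\|+O(\delta)=\|\Gamma^{1/2}a^\top a\,\Gamma^{1/2}\|+O(\delta)=\|\varrho\|+O(\delta).$$
Thus $\|\Pi U\|=\|Q^\top U\|\le\|F\|+O(\delta)$, which proves item 3.

Since $\|\hat Y\|\le(R+1)^2$ and $\theta\le R$, we have $\|F\|\le1-c$ for small $\delta$, where $c>0$ depends only on $R$. Therefore
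$$\|\Pi N\|=\|Q^\top N\|\le(1-c)(\delta+\delta^2)+O(\delta^2)\le\delta$$
for small $\delta$. By (2), this proves item 1.

*Item 2.* The matrix $\Pi aV^\top$ has rank at most $k\le r$. Hence
$$\|S_t-\Pi A\|=\sigma_{r+1}(\Pi A)\le\|\Pi N\|\le\delta .$$
So $S_tV=\Pi a+O(\delta)$, and (4) proves item 2. ∎

### B.2 Proof of Theorem 3.1

Rescale so that $\kappa=1$. Suppose $\|S_{t-1}\|\le2$, and condition on everything before $\Omega_t$ is drawn. Put $A=A_t$, $H=(AA^\top)^qA$ and $F=\|H\|_F$.

We have $\|A\|\le3$. By (F1), $\sigma_{\ell+1}(A)\le1$ and $\sigma_j(A)\ge\sigma_{j+\ell}(g_t)$. Consequently,
$$F^2\ge81^qK-\ell,\qquad \|H\|\le3^{2q+1},\qquad \|A^\top H\|\le3^{2q+2},\qquad \|A^\top H\|_F\le F+3^{2q+2}\sqrt\ell .$$
The last bound follows by separating the first $\ell$ singular values of $A$ from the rest, which are at most one.

Take $x=\sqrt K/50$ and $\mu=3^{2q+1}(\sqrt\ell+1+x)$. Since $K\ge10^4\ell$,
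$$8\mu\le0.96\cdot9^q\sqrt K\le F .$$
Apply Lemma B.1 to $H$ and to $A^\top H$. With probability at least $1-4e^{-K/5000}$,
$$\|S_t\|\le\|\Pi_tA\|=\max_{\|z\|=1}\frac{\|A^\top H\Omega_tz\|}{\|H\Omega_tz\|}\le\frac{F+6\mu}{F-\mu}\le2 .$$
A union bound over the first time of failure proves the first claim.

For the second claim, $\|m_t-(1-\beta)g_t\|_F\le\|\tilde m_{t-1}\|_F\le2(1-\beta)\sqrt r$. The hypothesis also implies $\|g_t\|_F^2\ge K$. ∎

### B.3 Proof of Theorem 3.3

Define
$$\bar x=\frac{\bar\rho}{1-\bar\rho},\qquad \bar y=\frac{\bar\rho(1+\bar\rho)}{(1-\bar\rho)^2}.$$
We prove by induction that $\|X_t\|\le\bar x$, $\|Y_t\|\le\bar y$ and $\|S_tP\|\le\delta$. These bounds hold at $t=0$. If they hold at $t-1$, then for every $\beta$,
$$\|\hat X\|\le\bar x+1=\frac1{1-\bar\rho},\qquad \|\hat Y\|\le\bar y+2\bar x+1=\frac{1+\bar\rho}{(1-\bar\rho)^2}. \tag{5}$$
The condition $\bar\theta^2<\psi(\bar\rho)$ says exactly that
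$$\bar\theta^2\,\frac{1+\bar\rho}{(1-\bar\rho)^2}<\frac{\bar\rho}{1-\bar\rho}.$$
Hence $\|\varrho\|\le\bar\rho-c$ for some $c>0$ depending only on $\bar\theta$ and $\bar\rho$. By (5), $\|\hat X\varrho\|\le\bar x-c$ and $\|\hat Y\varrho\|\le\bar y-c$.

Since $\bar y<4$, Lemma B.2 applies with $R=2$. If $C\delta\le c$, it closes the induction and also gives $\|\Pi_tU\|^2\le\bar\rho$. A union bound over $t\le T$ gives the stated probability.

The first conclusion follows from $\|S_t\|\le\|S_tV\|+\|S_tP\|\le\sqrt{\bar y}+\delta$. For the second, use $\tilde m_t=\Pi_t\tilde m_t$:
$$\|\lambda\tilde m_t-G_t\|_F^2\ge\|G_t\|_F^2-\|\Pi_tG_t\|_F^2\ge(1-\|\Pi_tU\|^2)\|G_t\|_F^2 .\qquad∎$$

### B.4 Proof of Theorem 3.4

Rescale so that $\gamma=1$, and put $h=1-\beta$. We identify the limit of the exact iteration of $\Phi$, prove that this limit is stable, and then apply Lemma B.2.

**Step 1: the exact orbit.** Started at $(0,0)$, the orbit of $\Phi$ is diagonal. Its $i$-th entries follow the scalar version of (3) with $D=d_i$.

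This scalar map is monotone in both coordinates on the nonnegative quadrant. It preserves the box $0\le x\le d_i/h$, $0\le y\le d_i^2/h^2$. The orbit therefore increases to a fixed point $(x_i,y_i)$.

Let $\rho_i\in(0,1)$ be the value of $\varrho$ at this point. The fixed-point equations are
$$x_i=\rho_i\hat x_i,\qquad y_i=\rho_i\hat y_i,\qquad \theta^2\hat y_i=\frac{\rho_i}{1-\rho_i}.$$
Together with (3), they give
$$\hat x_i=\frac{d_i}{1-\beta\rho_i},\qquad \theta^2d_i^2=\frac{\rho_i(1-\beta\rho_i)(1-\beta^2\rho_i)}{(1-\rho_i)(1+\beta\rho_i)}. \tag{6}$$
Write $e_i=1-\rho_i$ and $s_i=e_i/(1-\beta\rho_i)\in(0,1]$.

**Step 2: the limit $\beta\to1$.** By (6), any limit point $\rho<1$ of $\rho_i$ satisfies $\psi(\rho)=\theta^2d_i^2$. Call $i$ *weak* if $\theta d_i<\sqrt2-1$, and *strong* otherwise.

Suppose $i$ is weak, and let $\rho_i^\circ<\sqrt2-1$ be the smaller root of $\psi(\rho)=\theta^2d_i^2$. The calculation in (5), scaled by $d_i$, shows that the box
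$$0\le x\le\frac{d_i\rho_i^\circ}{1-\rho_i^\circ},\qquad 0\le y\le\frac{d_i^2\rho_i^\circ(1+\rho_i^\circ)}{(1-\rho_i^\circ)^2}$$
is invariant for every $\beta$, and that $\varrho\le\rho_i^\circ$ on it. Thus
$$y_i=O(1),\qquad \rho_i\to\rho_i^\circ,\qquad s_i\to1. \tag{7}$$

Suppose $i$ is strong. Then $\psi(\rho)=\theta^2d_i^2$ has no root in $[0,1]$, so $\rho_i\to1$. Equation (6) can be rewritten as
$$s_i=\frac{\rho_i(1-\beta^2\rho_i)}{\theta^2d_i^2(1+\beta\rho_i)},$$
so $s_i\to0$. Since $s_i=e_i/(e_i+h\rho_i)$, this means $e_i=o(h)$, and therefore $1-\beta^2\rho_i=(2+o(1))h$. We conclude that
$$s_i=\frac{(1+o(1))h}{\theta^2d_i^2},\qquad hx_i=d_i(1-s_i),\qquad h^2y_i\le d_i^2. \tag{8}$$

**Step 3: stability, including off-diagonal perturbations.** Let $(\dot X,\dot Y)$ be a perturbation of the diagonal fixed point, with $\dot Y$ symmetric. The induced perturbation of $\hat Y$ has entries
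$$\eta_{ij}=\beta^2\dot Y_{ij}+\beta(d_i\dot X_{ij}+d_j\dot X_{ji}).$$
The induced perturbation of $\varrho$ has entries $\theta^2e_ie_j\eta_{ij}$.

Define the positive weights $a_{ij}=\theta^2d_is_is_j$ and $b_{ij}=1-e_ie_j$. Using (6) and the identity $\hat Y\varrho=\hat Y-\varrho/\theta^2$, the derivative of $\Phi$ is
$$\dot X'_{ij}=\beta\rho_j\dot X_{ij}+(1-\beta\rho_j)a_{ij}\eta_{ij},\qquad \dot Y'_{ij}=b_{ij}\eta_{ij}.$$
If $|\dot X_{ij}|\le a_{ij}$ and $|\dot Y_{ij}|\le b_{ij}$ for all $i,j$, then
$$|\eta_{ij}|\le\Lambda_{ij}:=\beta^2(1-e_ie_j)+\beta\theta^2(d_i^2+d_j^2)s_is_j .$$
So the derivative is a strict contraction in this weighted maximum norm whenever every $\Lambda_{ij}<1$. We verify this condition for $\beta$ near one.

- If $i$ and $j$ are strong, (8) gives $\Lambda_{ij}\le1-2h+O(h^2)<1$.
- If $i$ is strong and $j$ is weak, then $d_j<d_i$, and $\Lambda_{ij}\le1-2h+h(1+d_j^2/d_i^2)+o(h)<1$. The reverse case is symmetric.
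- If both are weak, (7) gives $\Lambda_{ij}\to1-(1-\rho_i^\circ)(1-\rho_j^\circ)+\psi(\rho_i^\circ)+\psi(\rho_j^\circ)$. This limit is less than one because
$$\frac{\psi(\rho_i^\circ)+\psi(\rho_j^\circ)}{(1-\rho_i^\circ)(1-\rho_j^\circ)}=\frac{\rho_i^\circ}{(1+\rho_i^\circ)(1-\rho_j^\circ)}+\frac{\rho_j^\circ}{(1+\rho_j^\circ)(1-\rho_i^\circ)}<1 .$$
Indeed, the sum is increasing in both arguments and equals one when both equal $\sqrt2-1$.

**Step 4: the random orbit.** We have the identity
$$(hS_tV-UD^\sharp)^\top(hS_tV-UD^\sharp)=h^2Y_t-h(X_t^\top D^\sharp+D^\sharp X_t)+(D^\sharp)^2. \tag{9}$$
By (7) and (8), the right side evaluated at the fixed point tends to zero as $\beta\to1$. Choose $\beta_0$ so that, for all $\beta\ge\beta_0$, its norm is at most $\varepsilon^2/8$ and Step 3 applies. Now fix such a $\beta$.

Choose a ball about the fixed point, in the weighted norm, on which $\Phi$ is a strict contraction and the right side of (9) has norm at most $\varepsilon^2/4$. Choose $t_0$ so that at time $t_0$ the exact orbit lies in the concentric ball of half the radius.

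By (2), we always have $\|S_t\|\le2/h$. So Lemma B.2 applies at every step with $R=\max\{2/h,\theta\}$. With the stated probability, all $t\le T$ satisfy
$$(X_t,Y_t)=\Phi(X_{t-1},Y_{t-1})+O(\delta),\qquad \|S_tP\|\le\delta .$$
For small $\delta$, continuity of $\Phi$ along the first $t_0$ points of the exact orbit places $(X_{t_0},Y_{t_0})$ in the ball. The contraction then absorbs each later $O(\delta)$ error, so the orbit stays in the ball. Neither smallness condition on $\delta$ depends on $T$.

Finally, (9) gives $\|\tilde m_t-UD^\sharp V^\top\|\le\varepsilon/2+h\delta\le\varepsilon$ for $t_0\le t\le T$, once $\delta\le\varepsilon/2$. ∎

### B.5 Proof of Theorem 3.6

Put $P=I-VV^\top$, $\nu=(1-\beta)/(1+\beta)$ and $\bar\xi_t=(1-\beta)\sum_{s\le t}\beta^{t-s}\xi_s$.

Since $p=0$, compression preserves the sketch: $\tilde m_t\Omega=\Pi_tm_t\Omega=m_t\Omega$. Since $\Omega$ is frozen, induction gives
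$$\tilde m_t\Omega=(\bar G_t+\bar\xi_t)\Omega .$$
Let $M=P\Omega(V^\top\Omega)^\dagger$. Almost surely $\Omega(V^\top\Omega)^\dagger=V+M$, and $G_sM=0$ for every $s$. Multiplying the last display by $(V^\top\Omega)^\dagger$ therefore gives the first of the two identities
$$(\tilde m_t-\bar G_t)V=\bar\xi_tV+\bar\xi_tM-\tilde m_tM,\qquad (\tilde m_t-\bar G_t)P=\tilde m_tP. \tag{10}$$
The second holds because $\bar G_tP=0$.

Let $H$ be any matrix determined by $\Omega$. Orthogonality of martingale differences gives
$$\mathbb E[\|\bar\xi_tH\|_F^2\mid\Omega]\le\nu\,\mathrm{tr}(H^\top\Sigma H).$$
If also $V^\top H=0$, then (2) gives
$$\|\tilde m_tH\|_F^2\le\|\beta\tilde m_{t-1}H+(1-\beta)\xi_tH\|_F^2 .$$
The cross term has conditional mean zero, and $\beta^2\nu+(1-\beta)^2=\nu$. By induction,
$$\mathbb E[\|\tilde m_tH\|_F^2\mid\Omega]\le\nu\,\mathrm{tr}(H^\top\Sigma H).$$

The matrices $P\Omega$ and $V^\top\Omega$ are independent. By (F4) and $\ell\ge2k+1$,
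$$\mathbb E\,\mathrm{tr}(M^\top\Sigma M)=\frac{k}{\ell-k-1}\,\mathrm{tr}(P\Sigma P)\le\mathrm{tr}(P\Sigma P).$$
Substituting these bounds into (10) yields
$$\mathbb E\|\tilde m_t-\bar G_t\|_F^2\le3\nu\big[\mathrm{tr}(V^\top\Sigma V)+2\,\mathrm{tr}(P\Sigma P)\big]+\nu\,\mathrm{tr}(P\Sigma P)\le7\nu\tau^2 .$$
Finally, $m_t-\bar G_t=\beta(\tilde m_{t-1}-\bar G_{t-1})+(1-\beta)\xi_t$. Its mean squared norm is at most $7\beta^2\nu\tau^2+(1-\beta)^2\tau^2\le7\nu\tau^2$. ∎

### B.6 Proof of Corollary 3.7

We use the usual descent argument for Lion, as in Dong et al. (2024). Here $\beta=1-h$ and $c_t=m_t$. Smoothness gives
$$f(W_{t+1})\le f(W_t)-\alpha\|G_t\|_{1,1}+2\alpha\sqrt{mn}\,\|m_t-G_t\|_F+\tfrac12Lmn\alpha^2 .$$

We have $\bar G_1-G_1=-\beta G_1$, and for $t\ge2$,
$$\bar G_t-G_t=\beta(\bar G_{t-1}-G_{t-1})+\beta(G_{t-1}-G_t).$$
Also $\|G_1\|_F\le\sqrt{2L\Delta}$ and $\|G_t-G_{t-1}\|_F\le L\alpha\sqrt{mn}$. Together with Theorem 3.6, these give
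$$\mathbb E\|m_t-G_t\|_F\le\sqrt{7h}\,\tau+\beta^t\sqrt{2L\Delta}+L\alpha\sqrt{mn}/h .$$

Sum the descent inequality over $t$, and use $\frac1T\sum_{t\le T}\beta^t\le\min\{1,1/(hT)\}\le(hT)^{-1/2}$. With the stated $\alpha$, the average expected gradient norm is
$$O\Big(\sqrt{mn}\,\big[\sqrt{L\Delta/(hT)}+\sqrt h\,\tau\big]\Big).$$
The stated choice of $h$ gives the result. For uncompressed Lion, $m_t-\bar G_t=\bar\xi_t$, so the same argument applies. ∎

### B.7 Proof of Theorem 4.1

**(a)** We first control the noise at each step. For fixed unit vectors $u,v$, Hoeffding's inequality gives $\Pr(u^\top\zeta_tv>5\sqrt n)\le e^{-8n}$. The unit sphere has a $1/4$-net of size at most $9^n$, and $\|\zeta_t\|$ is at most twice the maximum of $u^\top\zeta_tv$ over this net. Hence $\|\zeta_t\|\le10\sqrt n$ except with probability $e^{-3n}$. On this event,
$$\|g_t\|\le1+10\sqrt{B/n}\le2 .$$
Hoeffding's inequality also shows that at least $3/4$ of the entries of $\zeta_t$ are negative, except with probability $e^{-n^2/200}$.

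Since $|\phi'|\le1$ and $B\ge16$, every entry of $g_t$ has the sign of the corresponding entry of $\zeta_t$ and has magnitude at least $\sqrt B/(4n)$. In particular, $\|g_t\|_F^2\ge B/16$.

Theorem 3.1 therefore applies with $q=0$, $\kappa=2$ and $K=B/64\ge10^4\ell$. Outside an event of total probability at most $6Te^{-B/320000}$, the noise estimates hold and $\|S_t\|_F^2\le16\ell$ for all $t\le T$.

On this event, write
$$\frac{c_t}{1-\beta_1}=g_t+\lambda S_{t-1},\qquad \lambda=\frac{\beta_1(1-\beta_2)}{1-\beta_1}\le1 .$$
At most $256\,\ell n^2/B\le n^2/20$ entries of $S_{t-1}$ have magnitude at least $\sqrt B/(4n)$. So at least $70\%$ of the entries of $c_t$ are negative, and
$$\langle E,W_{t+1}\rangle=\langle E,W_t\rangle-\alpha\langle E,\mathrm{sign}(c_t)\rangle\ge\langle E,W_t\rangle+0.4\,\alpha n .$$
Since $\langle E,W_1\rangle=1$ and $\phi'=1$ on $[1,\infty)$, both conclusions follow.

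**(b)** Assumption 3.5 holds with $k=1$, $V=(1,\dots,1)^\top/\sqrt n$ and $\Sigma=(B/n)I$, so $\tau^2=B$. Corollary 3.7 bounds the average expected gradient norm by $Cn\,[(B/T)^{1/4}+T^{-1/2}]$. This is at most $\varepsilon n$ for $T=O(B/\varepsilon^4)$. ∎
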